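# OPTIMAL CUMULATIVE COST OF STOCHASTIC APPROXIMATION WITH ADAPTIVE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far adaptive step sizes can reduce the cumulative cost $R_N=\sum_{k<N}(f(x_k)-f^*)$ of stochastic approximation (SA) in $\mathbb R^n$. The objective is smooth, and its only stationary point is a nondegenerate minimizer. The gradient noise is nondegenerate Gaussian and independent of the information used to choose the current step.

We first consider rules that switch among summable, zero and harmonic steps, as the min-max rule of Lužanin, Stojkovska and Kresoja does. For $n\ge3$, no switching criterion has a smaller leading-order cost than plain SA.

We then consider all step size rules, including those that know the problem. The least almost sure cost is asymptotic to $\gamma\log N$ for $n\ge3$ and to $\gamma\log\log N$ for $n=2$, and we identify $\gamma$ for every Hessian and noise covariance. For Hessian $\lambda I$, covariance $\sigma^2I$ and $n\ge3$, the classical constant $n\sigma^2/(2\lambda)$ improves to exactly $(n-2)\sigma^2/(2\lambda)$. For ill-conditioned problems the gain can be arbitrarily large.

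*Mathematics subject classification:* 62L20, 90C15, 93E20.

*Key words:* Stochastic approximation, Adaptive step size, Noisy function, Lower bound, Ergodic control.

## 1. Introduction

This paper asks how much can be gained by adapting the step sizes of a stochastic gradient method. The problem is

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth and possibly nonconvex, with gradient $g$, minimizer $x^*$ and minimum $f^*$. At the iterate $x_k$ one observes

$$F_k=f(x_k)+\xi_k,\qquad G_k=g(x_k)+\varepsilon_k,\tag{1.2}$$

where $\xi_k$ and $\varepsilon_k$ are noise terms. The *Stochastic Approximation* (SA) algorithm of Robbins and Monro [19] is

$$x_{k+1}=x_k-a_kG_k.\tag{1.3}$$

Following Lai and Robbins [11], we measure a run by its *cost*

$$R_N=\sum_{k=0}^{N-1}\big(f(x_k)-f^*\big).\tag{1.4}$$

For suitable steps $a_k=a/(k+1)$, the cost is asymptotic to a known multiple of $\log N$ [11, 17].

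Adaptive step sizes go back to Kesten [8]. Kresoja et al. [9] and Lužanin et al. [13] compare $F_k$ with an interval built from earlier function values. According to the outcome, they take a geometric step, a zero step or a classical step. The paper [13] ends by suggesting that a better interval may improve the method. Oberman and Prazeres [15] use exact function values in a Polyak-type step and prove an $O(1/k)$ error bound.

Several lower bounds are known. Nguyen et al. [14] bound the expected error of oracle-assisted step sizes on a constructed family of problems, within a factor $32$. Ge et al. [5] show that deterministic schedules lose nearly a factor of the condition number on a least squares instance. Ou et al. [16] allow predictable steps and find the worst-case almost sure exponents for convex problems. To our knowledge, the best cost over all rules has not been determined for a given problem.

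We prove three results under assumptions A1–A2 below. These require a nondegenerate minimizer and Gaussian gradient noise that is independent of the information used to select the step.

- For $n\ge3$ and harmonic classical steps, no interval in the scheme of [9, 13] has a smaller leading-order cost than plain SA (Theorem 3.1).
- Over all rules, the least cost is asymptotic to $\gamma\log N$ for $n\ge3$ and to $\gamma\log\log N$ for $n=2$. The lower bound holds almost surely for every rule, and one rule attains it (Theorems 4.1 and 4.2). The constant $\gamma$ is explicit for $n=2$ and is determined by an equation on the sphere for $n\ge3$.
- For $n\ge3$, the constant $\gamma$ is at least the classical efficient constant with its two largest terms deleted. Equality holds for isotropic problems (Proposition 5.1).

The optimal rule generally uses $x^*$, the Hessian and the noise covariance. Its purpose is to show that the lower bound is exact.

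The loss of two dimensions recalls the James–Stein estimator [7], whose connection with recurrence of Brownian motion is due to Brown [3]. The trace condition used in Section 5 appears in Bock [2] and Peres et al. [18]. Clark [4] studies a related control problem for time-changed Bessel processes. Our equation on the sphere is an ergodic Bellman equation of the kind studied by Lasry and Lions [12].

Section 2 gives the assumptions and known results. Switching rules are analysed in Section 3 and general rules in Section 4. Section 5 contains examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Stochastic Approximation with Gradient Direction

Fix $x_0\ne x^*$ and a filtration $\{\mathcal F_k\}$. We assume the following throughout.

**A1** The gradient $g$ is Lipschitz continuous, $f$ is $C^3$ near $x^*$, and $H=\nabla^2f(x^*)$ is positive definite. Outside every neighbourhood of $x^*$, both $f-f^*$ and $\|g\|$ have positive lower bounds.

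**A2** The noise $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and distributed as $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite.

A *rule* is any sequence of finite, nonnegative, $\mathcal F_k$-measurable step sizes $a_k$. It may use $F_0,\dots,F_k$, provided that they are $\mathcal F_k$-measurable. It may also use earlier gradients, randomization and complete knowledge of $f$. Thus A2 excludes only dependence of $a_k$ on the current or future gradient noise. In particular, it excludes $F_k$ and $G_k$ computed from a common sample.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $e_i$. Define

$$C_{SA}(a)=\sum_{i=1}^n\frac{a^2\lambda_i\,e_i^T\Sigma e_i}{2(2a\lambda_i-1)}\quad\text{if }2a\lambda_1>1,\tag{2.1}$$

and $C_{SA}(a)=\infty$ otherwise. Termwise comparison gives $C_{SA}(a)\ge\frac12\operatorname{tr}(H^{-1}\Sigma)$, the classical efficient constant.

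**Theorem 2.1.** ([1, 17]) *Assume* A1–A2 *and let $a_k=a/(k+1)$ with $a>0$. Then $x_k\to x^*$ a.s. If $2a\lambda_1>1$, then $R_N/\log N\to C_{SA}(a)$ a.s.*

### 2.2. Stochastic Approximation with Adaptive Step Sizes

Fix $a>0$, $A\ge0$ and a summable sequence $\theta_s\ge0$. A *switching rule* makes an $\mathcal F_k$-measurable choice among the three steps

$$a_k=\theta_{s_k},\qquad a_k=0,\qquad a_k=\frac a{t_k+1+A},\tag{2.2}$$

where $s_k$ and $t_k$ count the earlier uses of the first and third options.

The rules of [9, 13] with exponent $\alpha=1$ have this form, with $\theta_s$ geometric. In [13] the three options correspond to $F_k$ lying below, above or within the range of the previous $m$ values. Any other interval also gives a switching rule.

### 2.3. Normalized Coordinates

Put $y=\Sigma^{-1/2}(x-x^*)$ and $\ell(y)=f(x)-f^*$. Then (1.3) becomes

$$y_{k+1}=y_k-a_k\big(b(y_k)+\zeta_k\big),\qquad\zeta_k\sim\mathcal N(0,I).\tag{2.3}$$

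Set $B=\Sigma^{-1/2}H\Sigma^{1/2}$ and $q(y)=\frac12y^T\Sigma^{1/2}H\Sigma^{1/2}y$. By A1,

$$\begin{gathered}\|b(y)\|\le L\|y\|,\qquad b(y)=By+O(\|y\|^2),\\ \ell(y)=q(y)+O(\|y\|^3),\qquad \ell(y)\ge c\min(\|y\|^2,1).\end{gathered}\tag{2.4}$$

Here $c$ and $C$ denote positive constants that may change from line to line. In almost sure statements they may depend on the sample path. Almost surely, $y_k\neq0$ for all $k$.

We use two standard facts. First, for $\zeta\sim\mathcal N(0,I)$ and $0<j<n$,

$$E\|w+\tau\zeta\|^{-j}\le C\max(\|w\|,\tau)^{-j}.\tag{2.5}$$

Second, suppose that $Z_k,\alpha_k,\beta_k$ are nonnegative and adapted, that $\sum_k(\alpha_k+\beta_k)<\infty$ a.s., and that $E(Z_{k+1}|\mathcal F_k)\le(1+\alpha_k)Z_k+\beta_k$. Then $Z_k$ is a.s. bounded, by the Robbins–Siegmund theorem [20].

## 3. Lower Bound for Switching Rules

Let $n\ge3$ in this section. A switching rule might gain by stopping at an unusually good iterate. The first lemma limits how good an iterate can be.

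**Lemma 3.1.** *For every switching rule and every $\delta>0$, almost surely*

$$\inf_k\,(t_k+1)^{1+\delta}\|y_k\|^2>0.$$

*Proof.* Let $\Gamma(y,V)=E\|y+\sqrt V\zeta\|^{-1}$. This function is radial and nonincreasing in $\|y\|$. It is nonincreasing in $V$ because $\|y\|^{-1}$ is superharmonic. Hence, for $0<\rho\le1$,

$$\Gamma(\rho y,V)=\rho^{-1}\Gamma(y,V/\rho^2)\le\rho^{-1}\Gamma(y,V).$$

Call a step *large* if $La_k>1/2$. Only finitely many steps are large. For any other step, (2.4) gives

$$E\big(\Gamma(y_{k+1},V)\,|\,\mathcal F_k\big)\le e^{2La_k}\,\Gamma(y_k,V+a_k^2).\tag{3.1}$$

Let $M$ be a power of two and put $V_t=\sum_{t\le i<2M}a^2/(i+1+A)^2$. Start at the first $k$ with $t_k=M$. Stop when $t_k=4M$ or when a large step is about to be taken.

On this range the steps have sum bounded independently of $M$. By (3.1), the process $\Gamma(y_k,V_{t_k})\exp(-2L\sum a_i)$ is a supermartingale, where the sum covers the steps taken since the start. By (2.5), its initial value is at most $CM^{1/2}$.

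For $t_k\ge2M$ we have $\Gamma(y_k,V_{t_k})=\|y_k\|^{-1}$. The maximal inequality shows that, with probability at least $1-CM^{-\delta/2}$, all such iterates in the range satisfy $\|y_k\|^2\ge M^{-1-\delta}$. The Borel–Cantelli lemma proves the claim on the event $t_k\to\infty$.

If $t_k$ stays bounded, then $\sum_k a_k<\infty$. Apply (3.1) with $V=0$, from each deterministic time until the next large step. It follows that $\|y_k\|^{-1}$ is a.s. bounded on this event. □

Between harmonic steps the rule may insert the steps $\theta_s$ at times of its choice. We control their effect with a bounded subharmonic Lyapunov function. Write

$$\mathcal L\Theta(z)=-\big(aB-\tfrac12I\big)z\cdot\nabla\Theta(z)+\tfrac{a^2}2\Delta\Theta(z).$$

**Lemma 3.2.** *Let $0<C'<C_{SA}(a)$ and $\eta>0$. There is a bounded, nonnegative, smooth, subharmonic function $\Theta$ such that $\|\nabla^j\Theta(z)\|\le C(1+\|z\|)^{-j}$ for $j=1,2,3$, and*

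$$\mathcal L\Theta(z)\ge C'-(1+\eta)q(z)\quad\text{for all }z.\tag{3.2}$$

*Proof.* Let $Q(z)=\sum_ip_i(e_i^T\Sigma^{1/2}z)^2$. Take $p_i=\lambda_i/(2(2a\lambda_i-1))$ when $2a\lambda_i>1$, and take $p_i$ sufficiently large otherwise. Then

$$\big(aB-\tfrac12I\big)z\cdot\nabla Q\le q(z),\qquad\tfrac{a^2}2\Delta Q\ge C'.$$

Let $\psi(z)=\kappa(2^{2-n}-\|z\|^{2-n})$, with $\kappa$ so large that $\psi>Q$ on $\|z\|=3$. The function equal to $\max(Q,\psi)$ for $\|z\|\le3$ and to $\psi$ elsewhere is bounded, nonnegative and subharmonic. Convolve it with a radial mollifier supported in the unit ball. The result $\Theta_1$ equals $Q$ plus a constant on the unit ball, and equals $\psi$ for $\|z\|>4$.

For large $J$, define

$$\Theta(z)=\frac1{\log J}\int_J^{J^2}\rho^2\,\Theta_1(z/\rho)\,\frac{d\rho}\rho.$$

This function has the stated regularity and is subharmonic.

For $\rho\ge\|z\|$, the function $\rho^2\Theta_1(z/\rho)$ has the same derivatives as $Q$. For $\rho<\|z\|$, its gradient has norm at most $C\rho^2/\|z\|$. Therefore

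$$\big(aB-\tfrac12I\big)z\cdot\nabla\Theta\le(1+C/\log J)\,q(z).$$

Finally, $\Delta\Theta=\Delta Q$ for $\|z\|\le J$. For $\|z\|>J$ we have $\Delta\Theta\ge0$ and $C'\le Cq(z)/J^2$. Taking $J$ large proves (3.2). □

**Theorem 3.1.** *Assume* A1–A2 *and let $n\ge3$. Every switching rule* (2.2) *satisfies*

$$\liminf_{N\to\infty}\frac{R_N}{\log N}\ge C_{SA}(a)\quad a.s.$$

*Proof.* Take $\Theta$ from Lemma 3.2, with $\eta<C'$. Put $T_k=t_k+1+A$ and $z_k=\sqrt{T_k}\,y_k$.

At a harmonic step, (2.4) and Taylor's formula give

$$E\big(\Theta(z_{k+1})-\Theta(z_k)\,|\,\mathcal F_k\big)=\frac{\mathcal L\Theta(z_k)+O(\min(\|y_k\|,1))+O(T_k^{-1/2})}{T_k}.$$

The error terms are uniform because the derivatives of $\Theta$ decay. Once $T_k$ exceeds a constant, the right side is at least

$$\frac{C'-\eta}{T_k}-(1+\eta)^2\ell(y_k).\tag{3.3}$$

For small $y_k$, this follows from (3.2) and $q(z_k)=T_kq(y_k)$. For the remaining $y_k$, the right side is $O(1/T_k)$ while $\ell(y_k)\ge c$.

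At a step of either other kind, subharmonicity gives

$$E\big(\Theta(z_{k+1})|\mathcal F_k\big)\ge\Theta\big(z_k-a_k\sqrt{T_k}\,b(y_k)\big)\ge\Theta(z_k)-Ca_k.$$

The last inequality uses the gradient bound when $La_k\le1/2$, and boundedness of $\Theta$ otherwise. These steps are summable.

Choose $\kappa>0$ so that $1-\kappa\Theta\ge(1+\eta)^{-1}$, and set

$$Z_k=\big(1-\kappa\Theta(z_k)\big)\exp\Big(\kappa(C'-\eta)\sum_{i<t_k}\frac1{i+1+A}-\kappa(1+\eta)^3R_k\Big).$$

The preceding bounds give $E(Z_{k+1}|\mathcal F_k)\le(1+\alpha_k)Z_k$ with summable $\alpha_k$. The finitely many early harmonic steps are absorbed into $\alpha_k$. Thus $Z_k$ is a.s. bounded, and

$$(1+\eta)^3R_N\ge(C'-\eta)\log(t_N+1)-O(1).\tag{3.4}$$

By Lemma 3.1 and (2.4), $R_N\ge cN(t_N+1)^{-1-\delta}$. For each $N$, therefore, either $R_N\ge N^\delta$ or

$$\log(t_N+1)\ge\frac{1-\delta}{1+\delta}\log N-O(1).$$

Combine this with (3.4), and let $\delta,\eta\to0$ and $C'\to C_{SA}(a)$. □

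When finite, the bound is the cost constant of plain SA with the same gain $a$, by Theorem 2.1. Even an interval chosen with full knowledge of $f$ cannot reduce it.

## 4. Optimal Stochastic Approximation Algorithm

### 4.1. The Step Size Selection Rule and the Algorithm

Write $y=r\omega$ with $\omega$ on the unit sphere $S$, and put $U=-\log r^2$. Let $\langle\cdot\rangle$ denote the average over $S$, and let $w_+=\max(w,0)$.

We seek a potential $\Phi$ that measures progress towards $y=0$. A small step $a_k$ changes it in mean by about $a_kD+\frac12a_k^2\Delta\Phi$, where $D=-By\cdot\nabla\Phi$. Requiring the largest possible change to equal $q/\gamma$ leads to

$$\Delta\Phi+\gamma\,\frac{D_+^2}{2q}=0\quad\text{on }\mathbb R^n\setminus\{0\},\qquad\Phi(y)=U+h(\omega).\tag{4.1}$$

The function $D$ depends only on $\omega$.

**Lemma 4.1.** *For $n\ge3$, equation* (4.1) *has a solution with $\gamma>0$ and $h\in C^2(S)$.*

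*Proof.* For $h\in C^1(S)$, put

$$D_h=2\omega^TB\omega-B\omega\cdot\nabla_Sh,\qquad\mathcal H_h=\frac{(D_h)_+^2}{2q(\omega)}.$$

Equation (4.1) reads $\Delta_Sh=2(n-2)-\gamma\mathcal H_h$.

At a unit eigenvector of $B$ we have $D_h\ge2\lambda_1$. Thus $\langle\mathcal H_h\rangle$ has a positive lower bound on bounded subsets of $C^{1,1/2}(S)$. Let $\mathcal Th$ be the mean-zero solution of

$$\Delta_S\mathcal Th=2(n-2)\big(1-\mathcal H_h/\langle\mathcal H_h\rangle\big).$$

Elliptic estimates show that $\mathcal T$ is continuous and compact on the mean-zero functions in $C^{1,1/2}(S)$, with values in $C^{2,1/2}(S)$. A fixed point solves (4.1) with $\gamma=2(n-2)/\langle\mathcal H_h\rangle$. By the Leray–Schauder theorem [6, Theorem 11.3], it suffices to bound all solutions of $h=s\mathcal Th$, $0\le s\le1$, uniformly.

Such an $h$ satisfies $\Delta_Sh\le2(n-2)$. The Green representation on $S$ gives $h\ge-C$, and hence $\langle|h|\rangle\le C$.

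Next we bound $\langle\mathcal H_h\rangle$ from below. With $\Phi=U+h$ and $D_h$ extended as a homogeneous function of degree zero,

$$\Phi(e^{-tB}\omega)-\Phi(\omega)=\int_0^tD_h(e^{-t'B}\omega)\,dt'.$$

The average of the left side is at least $2\lambda_1t-C$, because $B$ is similar to $H$ and $h\ge-C$. Fix $t$ so that this is at least $1$. The induced maps of $S$, for $0\le t'\le t$, have Jacobians bounded above and below. Thus $\langle(D_h)_+\rangle\ge c$ and $\langle\mathcal H_h\rangle\ge c$. Consequently, for a uniform constant $K_1$,

$$|\Delta_Sh|\le K_1(1+\|\nabla_Sh\|^2).\tag{4.2}$$

The function $w=e^{K_1h}$ satisfies $-\Delta_Sw\le K_1^2w$. Comparison with the heat semigroup gives $w\le e^{K_1^2}e^{\Delta_S}w\le C\langle w\rangle$. The set $\{h>M\}$ has measure at most $C/M$, so

$$\max w\le Ce^{K_1M}+\frac CM\max w.$$

Taking $M$ large bounds $h$ from above.

For functions satisfying (4.2), a bound on $\max|h|$ implies a bound on $\max\|\nabla_Sh\|$. This is the interior gradient estimate under quadratic growth [10, Chapter 4], applied in coordinate charts. Linear elliptic estimates now bound $h$ in $C^{1,1/2}(S)$. □

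For $n\ge3$, fix such a solution and put $\Lambda=U$. The constant $\gamma$ is unique, as Theorems 4.1 and 4.2 will show.

For $n=2$, define instead

$$D(\omega)=2\omega^TB\omega,\qquad\gamma=\frac8{\langle D_+^2/q\rangle}.\tag{4.3}$$

The denominator is positive since $\operatorname{tr}B>0$. Let $h\in C^3$ be a periodic solution of $h''=4-\gamma D_+^2/(2q)$ in the polar angle. It exists because the right side has mean zero. Set

$$\Lambda=\log U,\qquad\Phi=\log U+h(\omega)/U^2\qquad\text{for }U\ge2,$$

and $\Lambda=\Phi=0$ for $U<2$.

In both cases $\Phi-\Lambda$ is bounded. Put $u^*(\omega)=\gamma D(\omega)_+/(2q(\omega))$.

**Algorithm 4.1.** Feedback Stochastic Approximation

*Step 0. Initialization.* Choose thresholds $0<\ell_1<\ell_0$, with $\ell_0$ small.

*Step 1. Search.* Iterate (1.3) with steps $1,\frac12,\frac13,\dots$ until $f(x_k)-f^*\le\ell_1$.

*Step 2. Feedback.* While $f(x_k)-f^*\le\ell_0$, write $y_k=r\omega$, put $u=u^*(\omega)+\sqrt r$, and iterate (1.3) with

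$$a_k=r^2/u\quad(n\ge3),\qquad a_k=r^2U/u\quad(n=2).$$

*Step 3. Restart.* If Step 2 ends, return to Step 1.

### 4.2. Cost Analysis

Consider a step of size $r\tau$ from $y=r\omega$, leading to $y'=y-r\tau(b(y)+\zeta)$. Put

$$v=\tau,\ \ d=n-2\quad(n\ge3),\qquad v=\tau/U,\ \ d=2\quad(n=2),$$

and define

$$\mathcal I=rvD-\gamma v^2\frac{D_+^2}{4q(\omega)},\qquad\mathcal I_0=2rv\,\omega^TB\omega-dv^2.$$

Completing squares gives, with $K=\max_S2(\omega^TB\omega)^2/q(\omega)$,

$$\mathcal I\le q(y)/\gamma,\qquad\mathcal I_0\le Kq(y)-v^2/2.\tag{4.4}$$

**Lemma 4.2.** *Fix $0<|p|\le1/8$ and $|\chi|<1$, and let $W=e^{p(\Phi+\chi\Lambda)}$. As $r,\tau\to0$, uniformly in $\omega$,*

$$\frac{EW(y')}{W(y)}=1+p\Big[\mathcal I+\chi\mathcal I_0+p\rho(\omega)v^2+\mathcal E+o(r^2+v^2)\Big].\tag{4.5}$$

*Here $|\rho|$ is bounded independently of $p$ and $\chi$. For $n\ge3$ we have $\mathcal E=0$, and for $n=2$ we have $-C\tau^3\le\mathcal E\le0$.*

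*Proof.* Write $\beta=b(y)=rB\omega+O(r^2)$. The event $\tau\|\beta+\zeta\|>1/2$ has probability $O(e^{-c/\tau^2})$. By (2.5) and the Cauchy–Schwarz inequality, it contributes less than any power of $\tau$ to the expansions on the unit scale below.

For $n\ge3$ the function $W$ is homogeneous, and

$$EW\big(\omega-\tau(\beta+\zeta)\big)=W(\omega)-\tau\beta\cdot\nabla W(\omega)+\tfrac12\tau^2\Delta W(\omega)+o(\tau^2).$$

Substituting (4.1) gives (4.5), with $\rho=\frac12\|\nabla(\Phi+\chi\Lambda)\|^2$.

For $n=2$, let $X=-\log\|\omega-\tau(\beta+\zeta)\|^2$ be the increment of $U$. Let $Y\in(-\pi,\pi]$ be the increment of the polar angle $\varphi$. The formula for circular means of the logarithm gives

$$EX=2r\tau\,\omega^TB\omega+O(\tau r^2)+\mathcal E_0,\qquad\mathcal E_0=-E\log\max\Big(1,\frac{\tau^2\|\zeta\|^2}{\|\omega-\tau\beta\|^2}\Big).$$

Thus $-C\tau^3\le\mathcal E_0\le0$. Expanding the complex logarithm also gives

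$$EY=O(r\tau+\tau^3),\quad EX^2=(4+o(1))\tau^2,\quad EY^2=(1+o(1))\tau^2,$$

and $E(|X|+|Y|)^j=O(\tau^j)$ for each $j$.

With $\tilde p=p(1+\chi)$, the derivatives of $W$ in $(U,\varphi)$ satisfy

$$\frac{W_U}W=\frac{\tilde p}U+O(U^{-3}),\quad\frac{W_{UU}}W=\frac{\tilde p(\tilde p-1)}{U^2}+O(U^{-4}),\quad\frac{W_{\varphi\varphi}}W=\frac{ph''}{U^2}+O(U^{-4}).$$

Also $W_{U\varphi}/W=O(U^{-3})$, while $W_\varphi/W$ and all third derivatives divided by $W$ are $O(U^{-2})$.

The remainder in the second-order expansion of $W(y')/W(y)$ is therefore $O(U^{-2}(|X|^3+|Y|^3+X^4))$. For $|X|\le U/2$ this is Taylor's theorem. For $|X|>U/2$ it follows from $W(y')/W(y)\le C(1+|X|)$. The expected remainder is $O(\tau v^2)$.

Collecting terms, the bracket in (4.5) equals

$$(1+\chi)\mathcal I_0+\tfrac12h''v^2+2p(1+\chi)^2v^2+(1+\chi)\mathcal E_0/U+o(r^2+v^2).$$

The equation for $h$ says that $\mathcal I_0+\frac12h''v^2=\mathcal I$, which completes the proof. □

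A general rule need not take small steps. The next lemma covers steps of every size.

**Lemma 4.3.** *Let $0<\eta<1$ and $\mu=1/\gamma+2\eta K$. There are $p,r_0,C>0$ such that $W=e^{p(\Phi+\eta\Lambda)}$ satisfies, for every $\tau\ge0$,*

$$EW(y')\le e^{p\mu\ell(y)}W(y)\quad(0<r\le r_0),\qquad EW(y')\le C\quad(r>r_0).\tag{4.6}$$

*Proof.* Choose $p>0$ so small that $p|\rho|\le\eta/4$. Then (4.4) and (4.5) give the first inequality for all sufficiently small $r$ and all $\tau\le\tau_0$, for some $\tau_0>0$. We show that $EW(y')\le W(y)$ when $\tau\ge\tau_0$ and $r$ is small.

Let $n\ge3$. Since $\Delta(\Phi+\eta\Lambda)\le-2\eta(n-2)/r^2$, we may also choose $p$ so that $\Delta W<0$ away from the origin. At the origin $W$ tends to infinity, so $W$ is superharmonic on $\mathbb R^n$. Hence

$$EW\big(\omega-\tau(\beta+\zeta)\big)<W(\omega)\quad\text{for }\beta=0,\ \tau>0.$$

By (2.5), the left side tends to zero as $\tau\to\infty$, uniformly in $\omega$ and $\beta$. By compactness in the remaining range, the inequality holds for all $\tau\ge\tau_0$ and all small $\beta$.

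Let $n=2$, with $X$ as in the preceding proof. For $\beta=0$ we have $EX=-E\log\max(1,\tau^2\|\zeta\|^2)<0$. Moreover, $E\max(X,-1)\to-1$ as $\tau\to\infty$, uniformly in $\omega$ and $\beta$. Compactness gives $J\ge1$ and $\kappa>0$ such that

$$E\max(X,-J)\le-\kappa\quad\text{for all }\tau\ge\tau_0\text{ and small }\beta.$$

Put $\tilde p=p(1+\eta)<1$. For large $U$, concavity of $U^{\tilde p}$ gives

$$\frac{W(y')}{W(y)}\le\Big(1+\frac{\tilde p\max(X,-J)}U\Big)(1+CU^{-2}).$$

The expectation of the right side is less than $1$ for large $U$.

Finally, let $r>r_0$. If $r\tau\le1/(2L)$, then $\|y-r\tau b(y)\|\ge r_0/2$. Otherwise the noise has scale $r\tau>1/(2L)$. In either case, (2.5) and $W(w)\le C(1+\|w\|^{-1/2})$ give the second inequality. □

Write $L_N=\log N$ for $n\ge3$ and $L_N=\log\log N$ for $n=2$.

**Theorem 4.1.** *Assume* A1–A2 *and let $n\ge2$. Every step size rule satisfies*

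$$\liminf_{N\to\infty}R_N/L_N\ge\gamma\quad a.s.$$

*Proof.* With the notation of Lemma 4.3, put $Z_k=W(y_k)e^{-p\mu R_k}$. Then

$$E(Z_{k+1}|\mathcal F_k)\le Z_k+C\,\mathbf 1_{\{\|y_k\|>r_0\}}e^{-p\mu R_k}.$$

Each visit to $\|y\|>r_0$ adds at least a fixed positive amount to the cost. The last terms are therefore summable, and $Z_k$ is a.s. bounded. It follows that $\Lambda(y_k)\le\mu R_k+O(1)$.

Since $R_k\le R_N$ for $k<N$, summing the lower bound for $\ell$ in (2.4) gives

$$R_N\ge cNe^{-\mu R_N}\quad(n\ge3),\qquad R_N\ge cN\exp(-Ce^{\mu R_N})\quad(n=2).$$

Thus $\liminf R_N/L_N\ge1/\mu$. Let $\eta\to0$. □

**Theorem 4.2.** *Assume* A1–A2 *and let $n\ge2$. If $\ell_0$ is small enough and $\ell_1$ is small enough in terms of $\ell_0$, then Algorithm* 4.1 *satisfies*

$$x_k\to x^*\quad\text{and}\quad R_N/L_N\to\gamma\quad a.s.$$

*The same holds for any measurable $u=u(y)$ in Step 2 such that $u\ge\sqrt r$ and $u-u^*(\omega)\to0$ uniformly as $r\to0$.*

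*Proof.* In Step 2 we have $v=r/u$ and $\tau\le\sqrt r\,U$ for small $r$. Hence $\tau\to0$ and $\mathcal E=o(v^2)$. Also,

$$\mathcal I-\frac{q(y)}\gamma=v^2\Big(uD-\frac{\gamma D_+^2}{4q(\omega)}-\frac{u^2q(\omega)}\gamma\Big)=o(v^2),$$

because the bracket vanishes at $u=u^*$.

Take $0<\eta<1$ with $\mu=1/\gamma-2\eta K>0$. Let $W=e^{-p(\Phi-\eta\Lambda)}$ with $p>0$ small. By (4.4) and (4.5), there is $r_\eta>0$ such that the feedback step satisfies

$$EW(y')\le e^{-p\mu\ell(y)}W(y)\qquad(0<r\le r_\eta).\tag{4.7}$$

Fix one such $\eta$, and choose $\ell_0$ so that (4.7) holds on $\{\ell\le\ell_0\}$. The function $W$ tends to zero at the origin and has a positive lower bound on $\{\ell>\ell_0\}$. By the maximal inequality, we can choose $\ell_1$ so that each execution of Step 2 lasts forever with conditional probability at least $1/2$. Each execution of Step 1 ends, by Theorem 2.1. Almost surely, therefore, the algorithm eventually stays in Step 2.

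By (4.7), $W(y_k)e^{p\mu R_k}$ is a supermartingale during each execution of Step 2. It is a.s. bounded, so

$$\Lambda(y_k)\ge\mu R_k-O(1).\tag{4.8}$$

Theorem 4.1 gives $R_k\to\infty$, and hence $y_k\to0$.

Now let $\eta$ be arbitrarily small. Start the corresponding supermartingale at each deterministic time, and stop it when the algorithm is outside Step 2 or $r>r_\eta$. Since $y_k\to0$, one of these processes is never stopped. Thus (4.8) holds for this $\eta$ as well.

For large $N$, the indices $k<N$ with $R_k\ge R_N-2$ contribute at least $1$ to $R_N$. Using (4.8) to bound each contribution gives

$$1\le CNe^{-\mu R_N}\quad(n\ge3),\qquad1\le CN\exp(-ce^{\mu R_N})\quad(n=2).$$

Therefore $\limsup R_N/L_N\le1/\mu$. Let $\eta\to0$ and apply Theorem 4.1. □

Since $\sum_{k\le N}1/k\sim\log N$, Theorem 4.1 also bounds the individual iterates.

**Corollary 4.1.** *Under* A1–A2 *with $n\ge3$, every rule satisfies $\limsup_kk\,(f(x_k)-f^*)\ge\gamma$ a.s.*

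**Remark 4.1.** For $n=1$ the cost can be a.s. bounded. Use $a_k=\tau|y_k|$ in Step 2, with a small fixed $\tau$. Taylor's formula gives $E|y'|^{1/2}\le(1-\tau^2/16)|y|^{1/2}$ near zero. The restart argument above then gives geometric convergence.

## 5. Examples

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $H^{-1}\Sigma$, so that the classical efficient constant is $\frac12(\nu_1+\dots+\nu_n)$.

**Proposition 5.1.** *For $n\ge3$,*

$$\gamma\ge\tfrac12(\nu_3+\dots+\nu_n).\tag{5.1}$$

*If also $\Sigma=\sigma^2I$, then*

$$\gamma\le(n-2)\sigma^2\min\Big\{\frac1{2\lambda_1},\frac1{\lambda_2}\Big\}.\tag{5.2}$$

*Proof.* Work in the original coordinates, with $x^*=0$ and $2q=x^THx$. For positive definite $P$, let $Q=x^TPx$ and $\Psi=-\log Q$. With $\Delta$ still denoting the Laplacian in $y$, we have

$$D_\Psi=\frac{2x^TPHx}Q,\qquad-\Delta\Psi=\frac{2\operatorname{tr}(P\Sigma)}Q-\frac{4x^TP\Sigma Px}{Q^2}.$$

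The difference $\Psi-\Phi$ is homogeneous of degree zero, so it attains its extrema. At these points the two gradients agree. By (4.1),

$$-2q\,\Delta\Psi\le\gamma(D_\Psi)_+^2\tag{5.3}$$

at a minimum, and the reverse inequality holds at a maximum.

For (5.1), let $\Sigma^{1/2}P\Sigma^{1/2}$ be obtained from $\Sigma^{1/2}H^{-1}\Sigma^{1/2}$ by replacing its eigenvalues $\nu_1,\nu_2$ with $\nu_3$. Then $P\preceq H^{-1}$, and

$$\operatorname{tr}(P\Sigma)-2\lambda_{\max}(P\Sigma)=\nu_3+\dots+\nu_n=:\kappa.$$

Thus $-\Delta\Psi\ge2\kappa/Q$. By the Cauchy–Schwarz inequality, $(x^TPHx)^2\le Q\,x^THPHx\le2qQ$, so $D_\Psi^2\le8q/Q$. Now (5.3) gives $\gamma\ge\kappa/2$.

For (5.2), use the reverse of (5.3). The choice $P=I$ gives $\gamma\le(n-2)\sigma^2/(2\lambda_1)$.

Next take $P=\operatorname{diag}(1,\varrho,\dots,\varrho)$ in the eigenbasis of $H$, with $\varrho=1/(n-1)$. Write $x=(x^{(1)},x')$ and $w=x^TPHx>0$. Then

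$$-\Delta\Psi=4\sigma^2\varrho(1-\varrho)\|x'\|^2/Q^2,\qquad2q\le w/\varrho,\qquad\|x'\|^2\le w/(\varrho\lambda_2).$$

Hence $\gamma\le\sigma^2(1-\varrho)/(\varrho\lambda_2)=(n-2)\sigma^2/\lambda_2$. □

**Example 5.1.** Let $H=\lambda I$, $\Sigma=\sigma^2I$ and $n\ge3$. The two bounds coincide, and

$$\gamma=\frac{(n-2)\sigma^2}{2\lambda},\qquad\min_aC_{SA}(a)=\frac{n\sigma^2}{2\lambda}.$$

Adaptation can therefore save exactly the fraction $2/n$ of the cost. Here $h=0$ and $u^*=(n-2)/\lambda$. By Theorem 4.2, the optimum is attained when Step 2 uses

$$a_k=\frac{2(f(x_k)-f^*)}{(n-2)\sigma^2}.$$

This step needs only exact function values, $f^*$ and $\sigma$. Near $x^*$ it agrees to leading order with the step of [15], with $n$ replaced by $n-2$.

**Example 5.2.** Let $H=\operatorname{diag}(\lambda_1,1,\dots,1)$ with $0<\lambda_1\le1$, let $\Sigma=I$, and let $n\ge3$. By Theorem 3.1, every switching rule has cost constant at least $\frac12(\lambda_1^{-1}+n-1)$. In contrast,

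$$\tfrac12(n-2)\le\gamma\le n-2$$

for every such $\lambda_1$. The gap between switching rules and the optimum is thus unbounded as $\lambda_1\to0$.

**Example 5.3.** Let $n=2$ and $\Sigma=\sigma^2I$. Formula (4.3) shows that, for every positive definite $H$, the least cost is asymptotic to

$$\frac{2\sigma^2}{\operatorname{tr}H}\,\log\log N.$$

**Remark 5.1.** All results extend to the descent direction $d_k=-MG_k$ with a fixed positive definite matrix $M$. The substitution $x=M^{1/2}\tilde x$ replaces $H$ and $\Sigma$ by $M^{1/2}HM^{1/2}$ and $M^{1/2}\Sigma M^{1/2}$. It leaves the $\nu_i$ unchanged, so (5.1) holds for every such $M$.

## 6. Conclusions

Under A1–A2 we have found the least leading-order cumulative cost attainable by step size selection. In dimension $n\ge3$, switching among summable, zero and harmonic steps cannot improve on plain SA, whatever interval is used. General rules can improve on it, and their exact limit is $\gamma\log N$. In the plane the limit is $\gamma\log\log N$.

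These results are asymptotic and do not exclude gains over short runs, such as those reported in [13]. They do not cover varying quasi-Newton matrices or non-Gaussian gradient noise.
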